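# Admissible Pairs of Norms in Subdifferentiation of Convex Integral Functionals

Claude

*Autonomous unpublished manuscript*

Let $f$ be a normal convex integrand on a separable Banach space, with a summable affine minorant. Ioffe proved that every subgradient of $\int_T f(t,\cdot)\,d\mu$ at $x$ is a limit of integrals of subgradients $x_\nu^*(t)$ of $f(t,\cdot)$ at points $x_\nu(t)$, where the integral of $\|x_\nu^*(t)\|\,\|x_\nu(t)-u_\nu\|$ tends to zero for some $u_\nu\to x$. We find all pairs of Banach function spaces $E\supset L^\infty$, $F\subset L^1$ with the Fatou property for which one can always have $x_\nu\to x$ uniformly and $\|x_\nu^*\|_F\|x_\nu-u_\nu\|_E\to0$, under the necessary proviso that $f$ has subgradients of class $F$ at points uniformly close to $x$. The answer is an integral test. It is passed by $(L^\infty,L^1)$, for which the proviso is automatic, and by some pairs that lie beyond Hölder duality. We also show that, with another choice of approximations, the pointwise product tends to zero uniformly in $t$ relative to any positive summable function dominating the data at $x$.

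*Keywords:* Normal convex integrand, subdifferential, fuzzy calculus, Banach function space, factorization

*Mathematics Subject Classification:* 49J52, 46E30, 52A41

## 1. Introduction. Statements of the results.

Throughout, $(T,\Sigma,\mu)$ is a complete $\sigma$-finite measure space with $\mu(T)>0$, and $X\ne\{0\}$ is a separable Banach space. The function $f:T\times X\to\mathbb R\cup\{+\infty\}$ is a normal convex integrand: it is $\Sigma\otimes\mathcal B(X)$-measurable, and each $f_t=f(t,\cdot)$ is convex and lower semicontinuous. Measurability and integrals of $X^*$-valued mappings are understood in the weak* sense. We study the subdifferential of
$$I_f(y)=\int_T f(t,y)\,d\mu$$
at a fixed point $x$, under two standing assumptions.

**(A₁)** There are measurable $a:T\to X^*$ and $\alpha:T\to\mathbb R$, with $\|a(\cdot)\|$ and $\alpha$ summable, such that almost everywhere $f(t,y)\ge\langle a(t),y\rangle+\alpha(t)$ for all $y\in X$.

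**(A₂)** The function $f(\cdot,x)$ is summable.

Thus $\gamma(t)=f(t,x)-\langle a(t),x\rangle-\alpha(t)$ is nonnegative and summable.

A *selection* is a pair of measurable mappings $y:T\to X$, $y^*:T\to X^*$ such that $y^*(t)\in\partial f_t(y(t))$ a.e. and $\|y^*(\cdot)\|$ is summable. An *approximation* of $x^*\in X^*$ is a net of vectors $u_\nu\in X$ and selections $(x_\nu,x_\nu^*)$ such that

- (a) $\|u_\nu-x\|\to0$ and $\|x_\nu-x\|_\infty=\operatorname{ess\,sup}_t\|x_\nu(t)-x\|\to0$;
- (b) $\int_T x_\nu^*(t)\,d\mu\to x^*$ in the weak* topology;
- (c) $\int_T|f(t,x_\nu(t))-f(t,x)|\,d\mu\to0$;
- (d) $\int_T|\langle x_\nu^*(t),x_\nu(t)-x\rangle|\,d\mu\to0$;
- (e) $\int_T\|x_\nu^*(t)\|\,\|x_\nu(t)-u_\nu\|\,d\mu\to0$.

*If $X$ is reflexive, we require in addition that the net be a sequence and that (b) hold in norm.*

In general the subgradients $x_\nu^*(t)$ blow up, and (e) ties their size to the spread of the points $x_\nu(t)$. Our aim is to find out in which norms on $T$ the size and the spread can be tied together.

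By a *function space* we mean a Banach lattice $E$ which is an ideal in the space of measurable functions on $T$, contains a strictly positive function, and has the Fatou property: if $0\le h_n\uparrow h$ and $\sup\|h_n\|_E<\infty$, then $h\in E$ and $\|h_n\|_E\to\|h\|_E$. The associate space $E'$ has the norm
$$\|g\|_{E'}=\sup\Big\{\int_T|gh|\,d\mu:\ \|h\|_E\le1\Big\}.$$
It is again a function space, and $E''=E$ isometrically [16, Chapter 15]. For a vector-valued $y$, we write $\|y\|_E$ for the norm of $t\mapsto\|y(t)\|$.

Fix function spaces $E\supset L^\infty$ and $F\subset L^1$. Note that $1\in F'$. Put
$$\omega(s)=\sup\{\|h\|_E:\ 0\le h\le1,\ \|h\|_{F'}\le s\},\qquad s>0.$$
This function is positive, bounded and nondecreasing. We call the pair $(E,F)$ *admissible* if
$$\int_0^1\frac{ds}{\omega(s)}=\infty. \tag{1}$$

By (a), an approximation with subgradients of class $F$ can exist only if the following holds.

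**(A₃)** For every $\delta>0$ there is a selection $(y,y^*)$ with $\|y-x\|_\infty\le\delta$ and $\|y^*\|_F<\infty$.

This is not a qualification condition. It holds whenever $\|a(\cdot)\|$ and $\gamma$ belong to $F$. Indeed, $a(t)$ is a $\gamma(t)$-subgradient of $f_t$ at $x$, so the Brøndsted–Rockafellar theorem and measurable selection give a selection with $\|y(t)-x\|\le\delta$ and $\|y^*(t)-a(t)\|\le\gamma(t)/\delta$. In particular (A₃) is automatic for $F=L^1$.

**Theorem 1.1.** *Let $(E,F)$ be admissible, and let $f$ satisfy* (A₁)–(A₃). *Then $x^*\in\partial I_f(x)$ if and only if $x^*$ has an approximation with $\|x_\nu^*\|_F<\infty$ and*
$$\|x_\nu^*\|_F\,\|x_\nu-u_\nu\|_E\to0. \tag{2}$$

Condition (1) is also necessary, for every measure space and every $X$.

**Theorem 1.2.** *Suppose that $(E,F)$ is not admissible. Then there are $c>0$ and a normal convex integrand $f\ge0$ satisfying* (A₁)–(A₃) *at $x=0$, with $0\in\partial I_f(0)$, such that*
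$$\|y^*\|_F\,\|y-u\|_E\ge c$$
*for all $u\in X$ and all selections $(y,y^*)$ with $\|y\|_\infty\le c$ and $\|y^*\|_F<\infty$.*

The pair $(L^\infty,L^\infty)$ on $[0,1]$ is not admissible, so the product of the suprema cannot in general be made small. The third theorem shows that, for bounded data, the supremum of the product can.

**Theorem 1.3.** *Let $f$ satisfy* (A₁), (A₂), *and let $\xi$ be a strictly positive summable function with $\xi(t)\ge\max\{\|a(t)\|,\gamma(t)\}$ a.e. Then $x^*\in\partial I_f(x)$ if and only if $x^*$ has an approximation for which each $\|x_\nu^*(\cdot)\|/\xi$ is essentially bounded and*
$$\operatorname*{ess\,sup}_{t\in T}\ \frac{\|x_\nu^*(t)\|\,\|x_\nu(t)-u_\nu\|}{\xi(t)}\to0. \tag{3}$$

These results strengthen Theorems 1.2 and 1.3 of Ioffe [9]. There $\partial I_f(x)$ is described by nets (sequences, if $X$ is reflexive) satisfying (b), (e) and the signed versions of (c), (d), with $x_\nu\to x$ in the mean of order $p<\infty$. Ioffe asked whether $p=\infty$ is possible. Lopez and Thibault [11] obtained a formula for $p=\infty$ which involves singular functionals.

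The closest earlier work is that of Correa, Hantoute and Pérez-Aros [5], who assume that $X^*$ is separable and also treat nonconvex integrands. They removed the singular functionals and obtained (a)–(e), with (d) in signed form [5, Theorem 3.5, Corollary 3.8]. They also proved (2) for $(L^p,L^q)$ with conjugate $p,q\in(1,\infty)$, finite $\mu$ and $a\in L^q$ [5, Theorem 3.4]. In that theorem $x_\nu\to x$ only in $L^p$, and so (A₃) is not needed. Related sequential rules in finite dimension are given in [13]. Formulas with $\varepsilon$-subgradients and normal cones to the domain are given in [4, 6].

For finite sums, condition (e) goes back to Thibault [15]. On a finite set all norms are equivalent, and (2) and (3) add nothing to the known sum rule. The present theorems thus concern a feature specific to integrals.

Theorem 1.1 with $(E,F)=(L^\infty,L^1)$ gives, under (A₁) and (A₂) alone and in every separable Banach space,
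$$\Big(\int_T\|x_\nu^*(t)\|\,d\mu\Big)\cdot\operatorname*{ess\,sup}_{t\in T}\|x_\nu(t)-u_\nu\|\to0 .$$
One might expect dual pairs such as this one to be the best possible. For $E=L^\infty$ this is true, but for $E=L^p$, $1<p<\infty$, it is not.

**Corollary 1.4.** *(i) Every pair with $E'\subset F$ is admissible. The pair $(L^\infty,F)$ is admissible only if $F=L^1$.*

*In (ii)–(iv), $T=[0,1]$ with Lebesgue measure, and $g^\sharp$ is the decreasing rearrangement of $|g|$.*

*(ii) For $p,q\in[1,\infty]$, the pair $(L^p,L^q)$ is admissible if and only if $1/p+1/q\ge1$.*

*(iii) If $p,q\in(1,\infty)$ are conjugate, the pair of Lorentz spaces $(L^{p,1},L^{q,1})$ is admissible. Here $\|g\|_{p,1}=\int_0^1g^\sharp(\tau)\tau^{1/p-1}d\tau$.*

*(iv) If $p,q\in(1,\infty)$ are conjugate, $\beta\ge0$ and $\|g\|_F=\|g^\sharp(\tau)\log^\beta(e/\tau)\|_{L^q}$, then $(L^p,F)$ is admissible if and only if $\beta\le1$.*

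**Proof.** (i) If $E'\subset F$, then $F'\subset E$ continuously, so $\omega(s)=O(s)$. If $F\neq L^1$, then $F'$ contains an unbounded function. Hence there are sets $A$ of positive measure with $\|1_A\|_{F'}$ arbitrarily small, and $\omega\equiv1$ for $E=L^\infty$.

(ii) Let $q'$ be conjugate to $q$. If $p\le q'$, apply (i). If $p>q'$, characteristic functions give $\omega(s)\ge s^{q'/p}$ for $s\le1$.

(iii) Let $0\le h\le1$ and $\|h\|_{F'}\le s$. Testing against characteristic functions gives $h^\sharp(\tau)\le\min\{1,qs\tau^{-1/p}\}$. Therefore $\omega(s)=O(s\log(e/s))$.

(iv) If $A$ has measure $\tau$, Hölder's inequality gives $\|1_A\|_{F'}\le\tau^{1/p}\log^{-\beta}(e/\tau)$. Hence $\omega(s)\ge c\,s\log^\beta(e/s)$ on $(0,1)$ for some $c>0$.

Conversely, let $0\le h\le1$ and $\|h\|_{F'}\le s<1$. Put $h_0=\min\{h,h^\sharp(s^p)\}$. Then $\|h-h_0\|_p\le s$. Since $h_0^\sharp$ is constant on $(0,s^p)$,
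$$\|h_0\|_p^p\le s\|h_0^{p-1}\|_F\le Cs\log^\beta(e/s)\,\|h_0\|_p^{p-1}.$$
Thus $\omega(s)$ is of exact order $s\log^\beta(e/s)$. □

Two comments on the limits of the theorems are in order. First, (c) and (d) cannot be made uniform in the way (e) is in (3). Take the integrand $f(t,y)=y^2/t$ on $(0,1)\times\mathbb R$ from [9], with $x=0$ and $\xi=1$. Then $\partial I_f(0)=\mathbb R$. However, a selection with $y^*(t)y(t)=2f(t,y(t))\le\varepsilon$ a.e. has $\int|y^*|\,dt\le2\sqrt{2\varepsilon}$.

Second, the approximation in Theorem 1.1 must depend on the pair. The remark at the end of Section 3 shows that two different pairs of conjugate exponents cannot in general be served by one approximation. Nor do we claim that (2) and (3) can be achieved together.

Several devices in the proofs are borrowed. Penalizing the distance from $x(t)$ to a free vector $u$, and restricting $u$ to finite dimensional subspaces, come from [9]. Repairing a selection on a small set comes from [5]. Exploiting the monotone dependence of the optimal value on a parameter is Struwe's idea [14]. Replacing a logarithmic penalty by its tangent is familiar from reweighted $\ell^1$ minimization [2].

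## 2. Proof of Theorem 1.1.

We use four classical results.

- *Projection and selection* [3, Theorems III.22, III.23]. If $S$ is a Suslin space and $M\in\Sigma\otimes\mathcal B(S)$, then the projection of $M$ to $T$ is measurable, and $M$ has a measurable selection over it. This applies to $X$, to $(X^*,w^*)$ and to their product.
- *The Brøndsted–Rockafellar theorem* [1]. If $y^*$ is a $\lambda\kappa$-subgradient of a closed proper convex function at $y$, where $\lambda,\kappa>0$, then the function has a subgradient $z^*$ at a point $z$ with $\|z-y\|\le\lambda$ and $\|z^*-y^*\|\le\kappa$.
- *The minimax theorem* [7]. For a real function on the product of a compact convex set and a convex set, which is convex and lower semicontinuous in the first variable and concave in the second, $\min\sup=\sup\min$.
- *Lozanovskii's factorization theorem* [12, 8]. If $F$ is a function space, every summable $\theta\ge0$ can be written as $\theta=\lambda\kappa$ with $\lambda,\kappa\ge0$ and $\|\lambda\|_{F'}\|\kappa\|_F=\int\theta\,d\mu$.

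The conjugate $f^*(t,y^*)$ is jointly measurable, by a Castaing representation of $\operatorname{epi}f_t$. Hence the set $\{(t,y,y^*):y^*\in\partial f_t(y)\}$ is measurable too. Steps 1 and 2 below will also be used in Section 4.

**1.** Suppose that $x^*$ has an approximation. For $w\in X$, integrate the inequality
$$f(t,w)\ge f(t,x_\nu(t))+\langle x_\nu^*(t),w-x\rangle+\langle x_\nu^*(t),x-x_\nu(t)\rangle$$
and use (b)–(d). This gives $x^*\in\partial I_f(x)$.

From now on let $x^*\in\partial I_f(x)$. Let $L=X$ if $X$ is reflexive, and let $L$ be an arbitrary nonzero finite dimensional subspace otherwise. The unit ball $B_L$ of $L$ is weakly compact. We write $\|\cdot\|_L$ for the norm of the restriction of a functional to $L$.

Call $(u,y,y^*)$ an *$(L,\varepsilon)$-triple* if $(y,y^*)$ is a selection and
$$u-x\in\varepsilon B_L,\quad \|y-x\|_\infty\le\varepsilon,\quad \Big\|\int_T y^*d\mu-x^*\Big\|_L\le\varepsilon,\quad \int_T\|y^*\|\,\|y-u\|\,d\mu\le\varepsilon .$$
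We claim that any family of $(L,1/n)$-triples, indexed by the directed set of pairs $(L,n)$, is an approximation of $x^*$. Properties (a), (b), (e) are clear.

To check (c) and (d), put
$$\chi_\varepsilon(t)=f(t,x)-\inf_{\|w-x\|\le\varepsilon}f(t,w).$$
Then $0\le\chi_\varepsilon\le\gamma+\varepsilon\|a\|$, and $\chi_\varepsilon\downarrow0$ as $\varepsilon\downarrow0$ by lower semicontinuity. Hence $\int\chi_\varepsilon\,d\mu\to0$. For an $(L,\varepsilon)$-triple,
$$-\chi_\varepsilon(t)\le f(t,y(t))-f(t,x)\le\langle y^*(t),y(t)-x\rangle .$$
Writing $y-x=(y-u)+(u-x)$, we see that the integral of the last term is at most $\varepsilon+\varepsilon^2+\varepsilon\|x^*\|$. So the integrals in (c) and (d) are at most this number plus $2\int\chi_\varepsilon\,d\mu$. This proves the claim.

**2.** Replace $f(t,y)$ by $f(t,x+y)-\langle a(t),x+y\rangle-\alpha(t)$, and $x^*$ by $x^*-\int a\,d\mu$. We then have
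$$x=0,\qquad f\ge0,\qquad f(t,0)=\gamma(t). \tag{4}$$
Subgradients of the original integrand are recovered by adding $a(t)$. By (4), $f^*(t,\cdot)\ge-\gamma(t)$ and $f^*(t,0)\le0$.

For $s\ge0$ put
$$\varphi(t,u,s)=\sup_{\sigma>0}\ \inf\{f(t,y):\ \|y-u\|<s+\sigma\}.$$
This function is measurable in $t$, and nonincreasing and right continuous in $s$. Hence it is jointly measurable in $(t,s)$. Moreover, $\varphi\ge0$ and $\varphi(t,u,0)=f(t,u)$.

As a function of $u$, $\varphi$ is the lower semicontinuous hull of the infimal convolution of $f_t$ with the indicator of the closed ball of radius $s$. The conjugate of that convolution is $f_t^*+s\|\cdot\|$. Therefore
$$\varphi(t,u,s)=\sup_{y^*\in X^*}\big(\langle y^*,u\rangle-s\|y^*\|-f^*(t,y^*)\big). \tag{5}$$

Let $Y$ be the set of measurable $y^*(\cdot)$ for which $\|y^*(t)\|$ and $f^*(t,y^*(t))$ are summable. It is convex and contains $0$. For $u\in X$ and measurable $h$ with $0\le h\le1$ we have
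$$\int_T\varphi(t,u,h(t))\,d\mu=\sup_{y^*\in Y}\int_T\big(\langle y^*,u\rangle-h\|y^*\|-f^*(t,y^*)\big)\,d\mu. \tag{6}$$
Only "$\le$" needs proof. Let $w$ be summable with $w(t)<\varphi(t,u,h(t))$. By (5) there is a measurable $y^*$ for which the integrand on the right exceeds $w$. Take sets $T_j\uparrow T$ of finite measure on which $\|y^*\|$ and $|f^*(t,y^*)|$ are bounded. Then $1_{T_j}y^*\in Y$, and the corresponding integral is at least $\int_{T_j}w\,d\mu$. Let $j\to\infty$ and take the supremum over $w$ to obtain (6).

For given $u$, $h(\cdot)$ and $y^*(\cdot)$, denote the gap in (5) by
$$\Gamma(t)=\varphi(t,u,h(t))-\langle y^*(t),u\rangle+h(t)\|y^*(t)\|+f^*(t,y^*(t))\ge0 .$$
The following observation converts a small gap into exact subgradients.

*If $\lambda,\kappa$ are strictly positive measurable functions and $\Gamma<\lambda\kappa$ a.e., then there are measurable $z,z^*$ such that a.e.*
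$$z^*(t)\in\partial f_t(z(t)),\qquad\|z(t)-u\|\le h(t)+2\lambda(t),\qquad\|z^*(t)-y^*(t)\|\le\kappa(t). \tag{7}$$

To see this, fix $t$ and choose $\sigma\in(0,\lambda)$ with $\Gamma+\sigma(1+\|y^*\|)\le\lambda\kappa$. Choose $y$ with $\|y-u\|<h+\sigma$ and $f_t(y)\le\varphi(t,u,h)+\sigma$. Then
$$f_t(y)+f_t^*(y^*)-\langle y^*,y\rangle\le\Gamma+\sigma(1+\|y^*\|)\le\lambda\kappa.$$
The Brøndsted–Rockafellar theorem gives a pair satisfying (7) at $t$. The selection theorem makes the choice measurable.

**3.** For Theorem 1.1 we may suppose that the minorant used in Step 2 has $\|a\|_F<\infty$. Indeed, if $(y,y^*)$ is a selection given by (A₃) for the original integrand, then
$$f(t,w)\ge\langle y^*(t),w\rangle+\langle a(t)-y^*(t),y(t)\rangle+\alpha(t)\qquad\text{for all }w,$$
and this is a minorant of the required kind. With this choice, (A₃) survives the normalization (4).

Fix $L$ and $\varepsilon\in(0,1)$. Put $\delta=\varepsilon/2$ and $G=F'$. By (A₃), fix a selection $(\bar z,\bar z^*)$ with $\|\bar z\|_\infty\le\delta$ and $\|\bar z^*\|_F<\infty$. We shall use the following fact:
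$$0\le h_n\le1,\quad\|h_n\|_G\to0\quad\Longrightarrow\quad\int_Twh_n\,d\mu\to0\ \text{ for every }w\in L^1. \tag{8}$$
It follows from the inequality
$$\int_T|w|h_n\,d\mu\le N\|w_0\|_F\|h_n\|_G+\int_T(|w|-Nw_0)^+d\mu,$$
where $w_0\in F$ is strictly positive and $N>0$ is arbitrary.

Let $H=\{h\in L^\infty:0\le h\le1\}$. The set $Q=B_L\times H$ is compact in the product of the weak and weak* topologies. By (6), the function
$$\Phi(u,h)=\int_T\varphi(t,u,h(t))\,d\mu-\langle x^*,u\rangle$$
is lower semicontinuous on $Q$. So is $\|h\|_G$, since $F\subset L^1$. For $r\ge1$ let $(u_r,h_r)$ be a point where the minimum
$$v(r)=\min_{(u,h)\in Q}\big(\Phi(u,h)+\delta\|u\|+r\|h\|_G\big)$$
is attained. We have $\Phi\ge-\|x^*\|$ on $Q$, and $v(r)\le\Phi(0,0)=I_f(0)$. Hence $\|h_r\|_G\to0$ as $r\to\infty$, and $h_r\to0$ weak* by (8).

If $r_n\to\infty$ and $u_{r_n}\to\bar u$ weakly, then
$$\liminf_n\Phi(u_{r_n},h_{r_n})\ge\Phi(\bar u,0)=I_f(\bar u)-\langle x^*,\bar u\rangle\ge I_f(0).$$
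Since $B_L$ is weakly sequentially compact and $v(r)\le I_f(0)$, it follows that
$$\|u_r\|\to0,\qquad r\|h_r\|_G\to0\qquad(r\to\infty). \tag{9}$$

For $r<r'$, testing each of the two problems with the minimizer of the other gives
$$(r'-r)\|h_{r'}\|_G\le v(r')-v(r)\le(r'-r)\|h_r\|_G .$$
Thus $\|h_r\|_G$ is nonincreasing in $r$. Also $\sum_n\|h_n\|_G<\infty$, because $v$ is bounded. Consequently the function $\rho(r)=3(\|h_r\|_G+2r^{-2})$ satisfies
$$\int_1^\infty\rho(r)\,dr<\infty,\qquad r\rho(r)\to0. \tag{10}$$

**4.** Let $r$ be so large that $\|u_r\|\le\delta/4$. Write $u=u_r$, $h=h_r$ and $\eta=r^{-4}/2$. Let $W=\{g\ge0:\|g\|_F\le1\}$. For $(u',h')\in Q$ and $(y^*,g)\in Y\times W$ put
$$\Lambda(u',h';y^*,g)=-\int_Tf^*(t,y^*)\,d\mu+\Lambda_1(u')+\Lambda_2(h'),$$
where
$$\Lambda_1(u')=\Big\langle\int_Ty^*d\mu-x^*,u'\Big\rangle+\delta\|u'\|,\qquad\Lambda_2(h')=\int_T(rg-\|y^*\|)h'\,d\mu .$$
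By (6), $v(r)=\min_Q\sup_{Y\times W}\Lambda$. The minimax theorem gives $(y^*,g)$ with $\min_Q\Lambda(\cdot\,;y^*,g)\ge v(r)-\eta$. This inequality can be rewritten as
$$\int_T\Gamma\,d\mu+r\Big(\|h\|_G-\int_Tgh\,d\mu\Big)+\Big(\Lambda_1(u)-\min_{B_L}\Lambda_1\Big)+\Big(\Lambda_2(h)-\min_H\Lambda_2\Big)\le\eta, \tag{11}$$
and all four terms are nonnegative.

Put $N=\|\int y^*d\mu-x^*\|_L$. If $N>\delta$, then $\min\Lambda_1=-(N-\delta)$, while $\Lambda_1(u)\ge-(N-\delta)/2$. So in every case
$$\Big\|\int_Ty^*d\mu-x^*\Big\|_L\le\delta+2\eta. \tag{12}$$

Put $m=(\|y^*\|-rg)^+$. Then $\min\Lambda_2=-\int m\,d\mu$ and $\Lambda_2(h)\ge-\int mh\,d\mu$. So (11) gives $\int(\Gamma+m(1-h))\,d\mu\le\eta$. Choose a measurable $\theta$ with
$$\theta>\Gamma+m(1-h)\ \text{ a.e.},\qquad\int_T\theta\,d\mu\le r^{-4}.$$

Where $h\le1/2$, we have $m\le2\theta$. Where $h>1/2$, the inequalities $\varphi\ge0$ and $f^*\ge-\gamma$ give
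$$\tfrac14\|y^*\|\le(h-\|u\|)\|y^*\|\le\gamma+\Gamma.$$
Hence, almost everywhere,
$$\|y^*\|\le rg+4\gamma+4\theta. \tag{13}$$

**5.** The error $\theta$ is small only in $L^1$. Factorization divides it between the two norms we need: by Lozanovskii's theorem and rescaling,
$$\theta=\lambda\kappa,\qquad\lambda,\kappa>0,\qquad\|\lambda\|_G\le r^{-2},\qquad\|\kappa\|_F\le r^{-2}.$$
Put $A=\{t:h(t)+2\lambda(t)>\delta/2\}$. Then $\|1_A\|_G\le\rho(r)/\delta$. Define $(z,z^*)$ by (7) outside $A$, and let $(z,z^*)=(\bar z,\bar z^*)$ on $A$.

Outside $A$ we have $\|z-u\|\le h+2\lambda\le\delta/2$. On $A$ we have $\|z-u\|\le5\delta/4\le3(h+2\lambda)$. Therefore
$$\|z\|_\infty\le\delta,\qquad\|z-u\|_\infty\le1,\qquad\|z-u\|_G\le\rho(r). \tag{14}$$

Outside $A$ we also have $h\le1/2$ and $\lambda\le1/2$. There $m\le2\lambda\kappa\le\kappa$, so $\|z^*\|\le rg+2\kappa$. It follows that $\|z^*\|_F\le r+2r^{-2}+\|\bar z^*\|_F$. Thus for all large $r$
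$$\|z^*+a\|_F\le2r. \tag{15}$$

Finally, by (7) and (13),
$$\int_T\|z^*-y^*\|\,d\mu\le r^{-2}\|1\|_G+r\|1_A\|_G+\int_A(4\gamma+\|\bar z^*\|)\,d\mu+4r^{-4}.$$
The right-hand side tends to zero as $r\to\infty$, by (8) and (10). Together with (12), this gives $\|\int z^*d\mu-x^*\|_L\le\varepsilon$ for large $r$. By (14) and (15),
$$\int_T\|z^*+a\|\,\|z-u\|\,d\mu\le2r\rho(r)\to0.$$

So, for all large $r$, $(x+u,\,x+z,\,z^*+a)$ is an $(L,\varepsilon)$-triple for the original data. By (14), (15) and the definition of $\omega$, it satisfies
$$\|z^*+a\|_F\,\|z-u\|_E\le2r\,\omega(\rho(r)). \tag{16}$$

**6.** It remains to choose $r$. We claim that $\liminf_{r\to\infty}r\,\omega(\rho(r))=0$.

Otherwise there are $c>0$ and $r_1\ge1$ with $\omega(\rho(r))\ge c/r$ for all $r\ge r_1$. If $s\in(0,1)$ and $r_1\le r<c/\omega(s)$, then $\omega(\rho(r))>\omega(s)$, so $\rho(r)>s$. By Fubini's theorem and (1),
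$$\int_{r_1}^\infty\rho(r)\,dr\ge\int_0^1\Big(\frac c{\omega(s)}-r_1\Big)ds=\infty,$$
contrary to (10).

Hence the right-hand side of (16) is at most $\varepsilon$ for some arbitrarily large $r$. By Step 1, the theorem is proved. □

## 3. Proof of Theorem 1.2.

Again write $G=F'$. If $T$ were a single atom, we would have $\omega(s)=O(s)$, and the pair would be admissible. So $T$ can be split into two sets $T_+$, $T_-$ of positive measure. Let $j(t)=\pm1$ on $T_\pm$.

**1.** For $n$ so large that $2^{-n}<\omega(1)$, let $b_n\in[0,1]$ be the length of the interval $\{s>0:\omega(s)\le2^{-n}\}$. Since $\sum_n2^n1_{(0,b_n)}(s)\le2/\omega(s)$ and (1) fails, we have $\sum_n2^nb_n<\infty$.

Because $\omega(b_n+4^{-n})>2^{-n}$, there is $h_n$ with
$$0\le h_n\le1,\qquad\|h_n\|_E=2^{-n},\qquad\|h_n\|_G\le b_n+4^{-n}.$$
Put $k_n=2^{m-n}h_m$, where $m=\lfloor n/2\rfloor$. These functions are defined for $n\ge n_0$, say. Each $h_m$ is used at most twice, so
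$$0\le k_n\le2^{-n/2},\qquad\|k_n\|_E=2^{-n},\qquad\sum_n2^n\|k_n\|_G<\infty. \tag{17}$$

Since $E''=E$, we can choose $w_n\ge0$ with
$$\|w_n\|_{E'}\le1,\qquad\int_Tw_nk_n\,d\mu\ge\tfrac34\,2^{-n}. \tag{18}$$
We may also require $w_n\in F$. For this, start with strict inequality in the second relation of (18), and truncate by a large multiple of a strictly positive element of $F$.

**2.** Let $c_n=4^n\|k_n\|_G$, and fix $\ell\in X^*$ of norm one. Define
$$f(t,y)=\sum_{n\ge n_0}c_nw_n(t)\big(k_n(t)-j(t)\ell(y)\big)^+\quad\text{if }j(t)\ell(y)\ge0,$$
and $f(t,y)=+\infty$ otherwise. This is a nonnegative normal convex integrand. By (17) and (18),
$$I_f(0)\le\sum_nc_n2^{-n}<\infty.$$
The function $I_f$ is constant on $\ker\ell$ and infinite elsewhere. Thus (A₁) and (A₂) hold at $x=0$, and $0\in\partial I_f(0)$.

To check (A₃), take $v\in X$ with $\ell(v)=1$, and let $\delta>0$. At the point $\delta j(t)v$, the function $f_t$ has the subgradient
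$$-j(t)\Big(\sum_nc_nw_n(t)1_{\{k_n>\delta\}}(t)\Big)\ell .$$
By (17), only finitely many of the sets $\{k_n>\delta\}$ are nonempty. So this subgradient is of class $F$.

**3.** Let $(y,y^*)$ be a selection with $\|y^*\|_F<\infty$, and let $u\in X$. Put $s(t)=j(t)\ell(y(t))=|\ell(y(t))|$.

On one of the sets $T_\pm$ we have $\ell(u)\ell(y(t))\le0$, and there $|\ell(u)|\le\|y(t)-u\|$. Since $s(t)\le\|y(t)-u\|+|\ell(u)|$, this gives
$$\|s\|_E\le C\|y-u\|_E,\qquad C=1+\frac{\|1\|_E}{\min\{\|1_{T_+}\|_E,\|1_{T_-}\|_E\}}. \tag{19}$$

Every term of the series defining $f$ is nonincreasing in $j(t)\ell(y)$. The $n$-th term has slope $-c_nw_n(t)$ as long as $j(t)\ell(y)<k_n(t)$. Since $\|\ell\|=1$, the subgradient inequality gives
$$\|y^*(t)\|\ge c_nw_n(t)\qquad\text{wherever }s(t)<k_n(t).$$

Suppose that $\|s\|_E\le2^{-n}/4$ for some $n\ge n_0$. Then
$$\int_{\{s\ge k_n\}}w_nk_n\,d\mu\le\int_Tw_ns\,d\mu\le2^{-n}/4.$$
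By (18) it follows that
$$\|y^*\|_F\|k_n\|_G\ge\int_T\|y^*\|k_n\,d\mu\ge c_n\int_{\{s<k_n\}}w_nk_n\,d\mu\ge\tfrac12c_n2^{-n},$$
that is, $\|y^*\|_F\ge2^{n-1}$.

If $\|y\|_\infty\le2^{-n_0}/(4\|1\|_E)$, the supposition holds for $n=n_0$. Since $\|y^*\|_F<\infty$, there is a largest $n$ for which it holds. For this $n$ we have $\|s\|_E>2^{-n}/8$, and hence $\|y^*\|_F\|s\|_E\ge1/16$. By (19),
$$\|y^*\|_F\|y-u\|_E\ge\frac1{16C}.$$
The theorem follows with $c=\min\{2^{-n_0}/(4\|1\|_E),\ 1/(16C)\}$. □

**Remark.** Let $1\le p_1<p_2\le\infty$, with conjugate exponents $q_1,q_2$. We give an integrand for which no approximation satisfies (2) for both pairs $(L^{p_i},L^{q_i})$.

Choose $\tau\in(0,1)$ so small that
$$(1-\tau)(1/p_1-\tau)>\tau+1/p_2. \tag{20}$$
Let $T=(0,2)$ with Lebesgue measure and $X=\mathbb R$. Put
$$f(t,y)=\begin{cases}t^{\tau-1}(t^\tau-y)^+,&t<1,\ y\ge0,\\ -|y|^\tau,&t\ge1,\ y\le0,\\ +\infty&\text{otherwise.}\end{cases}$$
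Then (A₁)–(A₃) hold at $x=0$, even with $F=L^\infty$, and $\partial I_f(0)=\mathbb R$.

Suppose that an approximation served both pairs. The argument for (19) would then give selections with $\|y^*\|_{q_i}\|y\|_{p_i}\le1$ for $i=1,2$, and with $b=\|y\|_{p_1}$ arbitrarily small. Here $b>0$, because $\partial f_t(0)=\emptyset$ for $t\ge1$.

On at least half of $(1,2)$ we have $|y|\le2b$. So $\|y^*\|_{q_2}\ge\tau(2b)^{\tau-1}/2$, and hence $\|y\|_{p_2}\le C_1b^{1-\tau}$ with $C_1$ depending only on $\tau$. Define $\sigma$ by $\sigma^{\tau+1/p_2}=4C_1b^{1-\tau}$. For small $b$ we have $\sigma<1/2$.

If $y(t)\ge t^\tau$ on half of $(\sigma,2\sigma)$, then $\|y\|_{p_2}\ge\sigma^{\tau+1/p_2}/2$, which is impossible. Thus $|y^*(t)|\ge t^{\tau-1}$ on half of this interval, and
$$1\ge\|y^*\|_{q_1}\|y\|_{p_1}\ge\tfrac14\,b\,\sigma^{\tau-1/p_1}.$$
By (20), the right-hand side tends to infinity as $b\to0$. This is a contradiction.

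## 4. Proof of Theorem 1.3.

The "if" part was proved in Step 1 of Section 2. Let $x^*\in\partial I_f(x)$. Make the normalization (4), and then replace $f$ by $f/\xi$ and $d\mu$ by $\xi\,d\mu$. Now the measure has finite total mass $M$, and $0\le f(t,0)\le1$. A subgradient $z^*$ of the new integrand corresponds to the subgradient $a+\xi z^*$ of the original one. Fix $L$ as in Section 2, and fix $\varepsilon\in(0,1)$.

**1.** This time we use a concave penalty. Put
$$P_n(s)=\varepsilon\log(1+ns),\qquad\psi_n(t,u)=\inf_{s\ge0}\big(\varphi(t,u,s)+P_n(s)\big).$$
Taking $s=\|u\|$ gives
$$0\le\psi_n(t,u)\le1+P_n(\|u\|). \tag{21}$$
By (5), $\varphi(t,\cdot,\cdot)$ is weakly lower semicontinuous. Also $P_n(s)\to\infty$ as $s\to\infty$. Hence the infimum is attained, and $\psi_n(t,\cdot)$ is weakly sequentially lower semicontinuous. The infimum can be taken over rational $s$, so $\psi_n$ is measurable in $t$.

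Moreover, $\psi_n(t,u)\uparrow f(t,u)$. Indeed, $\psi_n\le f$, and if the values $\psi_n(t,u)$ stay bounded, then the minimizing $s$ tend to zero and lower semicontinuity of $\varphi$ applies.

By Fatou's lemma, the function
$$J_n(u)=\int_T\psi_n(t,u)\,d\mu-\langle x^*,u\rangle+\varepsilon\|u\|$$
attains its minimum on $B_L$ at some $u_n$. We have $J_n(u_n)\le J_n(0)\le I_f(0)$.

Suppose that $u_n\to\bar u$ weakly along a subsequence. Along it, for each fixed $m$,
$$\liminf_n\int_T\psi_n(t,u_n)\,d\mu\ge\liminf_n\int_T\psi_m(t,u_n)\,d\mu\ge\int_T\psi_m(t,\bar u)\,d\mu .$$
Letting $m\to\infty$, we obtain
$$\liminf_n\big(J_n(u_n)-\varepsilon\|u_n\|\big)\ge I_f(\bar u)-\langle x^*,\bar u\rangle\ge I_f(0).$$
It follows that $\|u_n\|\to0$.

Let $h_n(t)$ be a measurable choice of a minimizer in the definition of $\psi_n(t,u_n)$. By (21), $P_n(h_n(t))\le1+P_n(\|u_n\|)$, that is,
$$h_n(t)+1/n\le e^{1/\varepsilon}(\|u_n\|+1/n).$$
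Fix $n$ for which the right-hand side is at most $\varepsilon$, and write $u=u_n$, $h=h_n$. Then
$$\|u\|\le\varepsilon,\qquad h(t)+1/n\le\varepsilon\ \text{ a.e.} \tag{22}$$

**2.** We restore convexity by passing to the tangent of the penalty. Put
$$g(t)=P_n'(h(t))=\frac\varepsilon{h(t)+1/n}\le\varepsilon n,$$
$$\tilde f(t,w)=\inf_{y\in X}\big(f(t,y)+g(t)\|y-w\|\big)=\inf_{s\ge0}\big(\varphi(t,w,s)+g(t)s\big).$$
The integrand $\tilde f$ is measurable in $t$, and convex and $\varepsilon n$-Lipschitz in $w$. Also $0\le\tilde f(t,0)\le1$.

Concavity gives $P_n(s)\le P_n(h(t))+g(t)(s-h(t))$. Therefore
$$\tilde f(t,w)\ge\psi_n(t,w)-P_n(h(t))+g(t)h(t)\qquad\text{for all }w.$$
For $w=u$ equality holds, as the choice $s=h(t)$ shows. In particular,
$$\tilde f(t,u)=\varphi(t,u,h(t))+g(t)h(t). \tag{23}$$

It follows that $u$ minimizes the convex function $I_{\tilde f}(w)-\langle x^*,w\rangle+\varepsilon\|w\|$ on $B_L$. Since $\|u\|<1$, it minimizes this function on $L$.

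We now use the Ioffe–Levin theorem [10]: on a separable Banach space, for a convex integrand which is summable at one point and Lipschitz with a summable constant, every subgradient of the integral is the integral of a weak* measurable selection of the subdifferentials at the same point. Together with the usual sum rule, it gives a measurable $y^*$ such that
$$y^*(t)\in\partial\tilde f_t(u)\ \text{ a.e.},\qquad\Big\|\int_Ty^*d\mu-x^*\Big\|_L\le\varepsilon. \tag{24}$$

**3.** The conjugate of $\tilde f_t$ equals $f_t^*$ on the ball of radius $g(t)$ and is infinite outside it. So (23) and (24) give $\|y^*\|\le g$ and
$$\langle y^*,u\rangle-f^*(t,y^*)=\varphi(t,u,h)+gh.$$
Thus the gap introduced in Step 2 of Section 2 is $\Gamma=h(\|y^*\|-g)\le0$, and so it vanishes.

Apply (7) with $\lambda=1/(2n)$ and $\kappa=\min\{g,\varepsilon\}$. We obtain a selection $(z,z^*)$ with
$$\|z(t)-u\|\le h(t)+1/n=\varepsilon/g(t),\qquad\|z^*(t)\|\le2g(t),\qquad\|z^*(t)-y^*(t)\|\le\varepsilon.$$
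Hence $\|z^*(t)\|\,\|z(t)-u\|\le2\varepsilon$ a.e. By (22) and (24),
$$\|z-u\|_\infty\le\varepsilon,\qquad\|z\|_\infty\le2\varepsilon,\qquad\Big\|\int_Tz^*d\mu-x^*\Big\|_L\le(1+M)\varepsilon .$$

Return to the original data. Almost everywhere,
$$\|a+\xi z^*\|\le(1+2\varepsilon n)\xi,\qquad\|a+\xi z^*\|\,\|z-u\|\le3\varepsilon\xi.$$
Thus $(x+u,\,x+z,\,a+\xi z^*)$ is an $(L,(2+3M)\varepsilon)$-triple for which the quantity in (3) is at most $3\varepsilon$. Since $L$ and $\varepsilon$ were arbitrary, Step 1 of Section 2 completes the proof. □
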